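\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}

\title{An arithmetic obstruction to recurrence relations\\ for periodic graphs and lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The characteristic polynomials of a periodic chain obey a three-term recurrence in the number of cells. We ask whether those of a periodic graph in $d\ge2$ dimensions obey any recurrence $F(n,z,p_n,\dots,p_{n+r})=0$ with $F$ a nonzero polynomial, linear or not. For $n\times\dots\times n$ cells with cyclic boundary conditions and arbitrary complex weights, we show that they do if and only if every band is flat. For open boundaries, we show that there is no recurrence for Kronecker sums or products of $d\ge2$ chains with nonzero couplings, periods $k_i$ and $nk_i-1$ sites, and none for very general periodic weights on a cubic lattice. The main step concerns single values. If a Laurent polynomial in $d\ge2$ variables has an irreducible factor with at least three terms, then the product of its nonzero values at the $d$-tuples of $n$-th roots of unity satisfies no polynomial recurrence in $n$. In particular, the numbers of domino tilings of a $2n\times2n$ board and of spanning trees of an $n\times n$ grid satisfy no polynomial recurrence, and the corresponding numbers for rectangles satisfy none in two indices.
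\end{abstract}

{\small\textit{\textbf{Keywords}}. polynomial recurrence relations; periodic graphs; $k$-Toeplitz matrices; cyclic resultants; domino tilings; spanning trees.}

\bigskip

Let $p_n(z)$ be the characteristic polynomial of a tridiagonal matrix of dimension $nk$ whose entries have period $k$. There are a polynomial $Q$ of degree $k$ and a constant $\gamma$ such that
\begin{equation}\label{three}
p_{n+1}(z)=Q(z)p_n(z)+\gamma p_{n-1}(z).
\end{equation}
Hariprasad and Venkatapathi \cite{HV} based their evaluation of the spectra of chains on this relation. They observed that longer recurrences also have limiting sets of roots \cite{BKW}, and left open whether periodic graphs of higher dimension have recurrences.

For a graph with $n^d$ cells and $d\ge2$, a linear recurrence with coefficients of bounded degree in $z$ is excluded at once, because it forces $\deg p_n=O(n)$. Growth does not exclude nonlinear recurrences. The division polynomials of an elliptic curve have degree of order $n^2$ and satisfy a quadratic five-term recurrence \cite{Ward}. The numbers of domino tilings of Aztec diamonds satisfy $t_{n+1}t_{n-1}=2t_n^2$, and similar relations hold for many planar regions \cite{Kuo}. We therefore say that a sequence $p_n$ \emph{has a recurrence} if
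\begin{equation}\label{rec}
F(n,z,p_n,p_{n+1},\dots,p_{n+r})=0\qquad\text{for all large }n,
\end{equation}
for some $r$ and some nonzero polynomial $F$ with complex coefficients. For sequences of numbers the variable $z$ is omitted. An array $p_{m,n}$ has a \emph{two-index recurrence} if a nonzero polynomial in $m,n,z$ and the $p_{m+i,n+j}$, $0\le i,j\le r$, vanishes for all large $m$ and $n$.

Recurrences are well understood when only one side of the graph grows. Characteristic polynomials and tiling numbers of grids of fixed width satisfy linear recurrences \cite{KMR,Propp}. Hillar and Levine \cite{HL} found short nonlinear ones for the cyclic resultants $\prod_{\zeta^n=1}P(\zeta)$. The corresponding products in several variables count periodic points of algebraic $\Z^d$-actions \cite{LSW}, and Silverman \cite{Sil17} studied them as higher-dimensional counterparts of the Fibonacci and elliptic divisibility sequences. We know of no earlier result that excludes nonlinear recurrences for these products, even for domino tilings of a square.

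In the first section we prove such a result. We construct a size $n$ and a prime $\ell$ which divides $r+1$ consecutive products to very different powers, so that the terms of \eqref{rec} cannot cancel. Two ingredients have precedents. Exponents related to $\ell^f-1$ are known to produce large common divisors, and large nullities of grids, in characteristic $\ell$ \cite{Sil04,HMP}. The pigeonhole argument that we use to exclude further zeros is of the kind Voloch used for points on curves \cite{Vol}. In the second section we classify the periodic graphs with cyclic boundary that have a recurrence. We then treat open Kronecker lattices of the sizes for which the Chebyshev solution is exact, open lattices with very general weights, and tilings and spanning trees.

\section{Products over roots of unity and their divisibility by a prime}\label{products}

Fix $d\ge2$, and let $\mu_n$ be the group of $n$-th roots of unity. By a \emph{system} we mean a finite list of triples $(I,P,E)$, with repetitions allowed. Here $I\subset\{1,\dots,d\}$, and $P,E$ are nonzero complex Laurent polynomials in the variables $w_i$, $i\in I$, such that $P$ divides $E$. We put
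\begin{equation}\label{T}
T(n_1,\dots,n_d)=\prod_{(I,P,E)}\ \prod_{\substack{\zeta\in\prod_{i\in I}\mu_{n_i}\\ E(\zeta)\ne0}}P(\zeta),\qquad T(n)=T(n,\dots,n).
\end{equation}
These numbers are nonzero. The basic example is a single triple with $I=\{1,\dots,d\}$ and $E=P$. The extra freedom is needed for open boundaries.

An irreducible Laurent polynomial whose Newton polytope is a segment is a \emph{binomial}, that is, a monomial times $w^\nu-c$ with $\nu$ primitive and $c\neq0$. Every other irreducible Laurent polynomial has at least three terms. The system is \emph{nondegenerate} if, in some triple with $I=\{1,\dots,d\}$, the polynomial $P$ has an irreducible factor $P_0$ that is not a binomial.

Until Theorem \ref{main} we consider a nondegenerate system with algebraic coefficients. Splitting triples does not change $T$, so we may assume that each $P$ is a monomial or is irreducible. Let $K$ be a number field containing all the coefficients; it will be enlarged once, in Lemma \ref{many}. The letter $\ell$ denotes a large prime that splits completely in $K$. We embed $\overline\Q$ in $\overline\Q_\ell$, so that $K\subset\Q_\ell$, and write $v$ for the valuation with $v(\ell)=1$.

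For large $\ell$ the nonzero coefficients are units, so every factor in \eqref{T} has $v\ge0$. By the Bertini--Noether theorem \cite{FJ}, each irreducible $P$ also stays irreducible over $\overline\F_\ell$. Roots of unity of order prime to $\ell$ generate unramified extensions of $\Q_\ell$, and we identify them with their reductions. Constants implied by $\ll$, $\gg$ and $O(\cdot)$ are independent of $\ell$ and of the sizes.

\subsection{Sizes that force a large valuation}

For a prime $f$ put
\[
G(f)=\frac{\ell^f-1}{\ell-1}.
\]
Modulo a prime divisor of $G(f)$, the order of $\ell$ is $f$ or $1$, and in the second case the divisor is $f$ itself. Hence all prime divisors of $G(f)$ are at least $f$, and the numbers $G(f)$ for different $f$ are coprime. Also $\gcd(G(f),\ell-1)$ divides $f$.

\begin{lemma}\label{many}
Fix a prime $f\ge d+5$. If $G(f)$ divides each of $n_1,\dots,n_d$, then
\[
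v\bigl(T(n_1,\dots,n_d)\bigr)\gg G(f)^{d-1}/\ell .
\]
\end{lemma}

\begin{proof}
Write $G=G(f)$, $q=\ell^f$ and $m=\ell-1$, and let $E$ belong to the triple of $P_0$. It is enough to find $\gg G^{d-1}/\ell$ points $\xi\in\mu_G^d$ with $v(P_0(\xi))>0$ and $E(\xi)\ne0$. A change of variables in $GL_d(\Z)$ preserves $\mu_G^d$. So we may assume that $P_0$ involves only $w_1,\dots,w_t$ and that its Newton polytope $\Delta$ has dimension $t\ge2$.

We first show that $P_0(w_1^m,\dots,w_t^m)$ has an absolutely irreducible factor defined over $\F_\ell$. This is a form of Gourin's theorem \cite{Gou}. Over $\overline\F_\ell$ the polynomial is squarefree, and its irreducible factors are the translates of one factor $g$ by $\mu_m^t$. Let there be $\kappa$ of them, so that the stabilizer $H$ of $\{g=0\}$ has index $\kappa$ in $\mu_m^t$. The Newton polytope of $g$ is a translate of $(m/\kappa)\Delta$. The differences of the exponents of $g$ lie in the annihilator of $H$, a lattice of index $m^t/\kappa$ in $\Z^t$. Therefore
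\[
(m/\kappa)^t\operatorname{vol}\Delta\ \ge\ \frac{m^t}{\kappa\,t!},\qquad\text{and so}\qquad \kappa\le\kappa^{t-1}\le t!\operatorname{vol}\Delta .
\]
Put $b=\gcd(m,\kappa)$. The group $H$ contains all $\kappa$-th powers, hence contains $\mu_{m/b}^t$. So $g$ is a monomial times $g_1(w^{m/b})$, where $g_1$ is an irreducible factor of $P_0(w^b)$. We take $K$ large enough that the irreducible factors of $P_0(w^b)$ are defined over $K$ for every $b\le t!\operatorname{vol}\Delta$. For large $\ell$ they stay absolutely irreducible, so $g_1$ and $g$ can be taken over $\F_\ell$.

An absolutely irreducible affine hypersurface of degree $D$ in $d$ variables over $\F_q$ has $q^{d-1}$ points, up to an error of at most $(D-1)(D-2)q^{d-3/2}+5D^{13/3}q^{d-2}$ \cite{CM}. Here $D\ll\ell$ and $q\ge\ell^7$, so $g$ has at least $q^{d-1}/2$ zeros in $(\F_q^*)^d$. Their $m$-th powers give at least $q^{d-1}/(2\ell^d)$ zeros of $P_0$ in $\mu_G^d$.

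It remains to discard the points with $E(\xi)=0$ in characteristic zero. Mann's theorem \cite{Mann} states that, in a minimal vanishing rational combination of roots of unity, the ratios of the roots have order bounded in terms of the number of summands. Apply it to the product of the Galois conjugates of $E$. It shows that every torsion zero of $E$ satisfies $\xi^\nu=1$ for some $\nu$ in a fixed finite set of nonzero vectors. Since $P_0$ is not a binomial, the equations $P_0=0$, $w^\nu=1$ define modulo $\ell$ a variety of bounded degree and of dimension at most $d-2$. It has $O(q^{d-2})$ points over $\F_q$. At least $q^{d-1}/(4\ell^d)\gg G^{d-1}/\ell$ points remain.
\end{proof}

\subsection{Factors of the size whose effect is known exactly}

The Chinese remainder theorem makes consecutive sizes divisible by different numbers $G(f)$, and Lemma \ref{many} then bounds their valuations from below. For upper bounds we must control the other factors of the sizes.

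Let $s$ bound the number of exponents occurring in $P$ and $E$ together, in each triple. Let $M$ be prime to $\ell$. We say that $N$ is \emph{free over} $M$ if
\begin{itemize}
\item $N$ is prime to $M$, and all prime divisors of $N$ exceed $\ell$;
\item any $s$ or fewer distinct $N$-th roots of unity in $\overline\F_\ell$ are linearly independent over $\F_\ell(\mu_M)$.
\end{itemize}
In particular, $N=1$ is free over $M$.

\begin{lemma}\label{free}
Fix $C_0$, let $\ell$ be large, and suppose that $\gcd(M,\ell-1)\le C_0$. There is a polynomial $h_M\in\Z[X]$ of degree at most $d-2$, with coefficients $O(M^{d+1})$, such that
\[
v\bigl(T(MN)\bigr)=h_M(N)\qquad\text{for every $N$ free over $M$.}
\]
Suppose also that $d=2$ and $N$ is free over $M$. If $\zeta\in\mu_{MN}^I$ satisfies $E(\zeta)\ne0$ and $v(P(\zeta))>0$, then $P$ is neither a monomial nor a binomial, and $\zeta\in\mu_M^2$.
\end{lemma}

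\begin{proof}
We treat one triple at a time. Monomials contribute nothing to the valuation, and neither do binomials. Indeed, suppose $v(\zeta^\nu-c)>0$ with $\zeta\in\mu_{MN}^I$. The order of $c$ in $\F_\ell^*$ then divides $\gcd(MN,\ell-1)\le C_0$. For large $\ell$ this forces $c$ to be a root of unity, so $\zeta^\nu=c$ and $E(\zeta)=0$.

Now let $P=\sum c_\nu w^\nu$ be irreducible and not a binomial. Write $\zeta=\xi\eta$ with $\xi\in\mu_M^I$ and $\eta\in\mu_N^I$. The relation $\eta^\nu=\eta^{\nu'}$ defines a partition $\pi$ of the set of exponents occurring in $P$ or $E$. The distinct values $\eta^\nu$ have reductions that are linearly independent over the residue field of $\Q_\ell(\mu_M)$. Hence
\begin{equation}\label{blocks}
v\bigl(P(\xi\eta)\bigr)=\min_{S\in\pi}\ v\Bigl(\sum_{\nu\in S}c_\nu\xi^\nu\Bigr).
\end{equation}
The same formula holds for $E$, with the value $\infty$ allowed. So the valuation of a factor, and whether it occurs in \eqref{T}, depend only on $\xi$ and $\pi$. The triple therefore contributes
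\[
\sum_\pi V_\pi\,\chi_\pi(N).
\]
Here $\chi_\pi(N)$ is the number of $\eta$ that induce $\pi$, and $V_\pi$ is the sum of the right side of \eqref{blocks} over those $\xi$ for which $P$ and $E$ each have a nonzero block sum.

A nonzero block sum has degree $O(M)$ over $\Q$, bounded denominator and bounded conjugates. Taking its norm shows that its valuation is $O(M)$. Thus $V_\pi\ll M^{d+1}$.

Let $\Lambda_\pi\subset\Z^I$ be generated by the differences of exponents within blocks. For large $\ell$, the number $N$ is prime to the order of the torsion of every $\Z^I/\Lambda_\pi$. So exactly $N^{|I|-\operatorname{rank}\Lambda_\pi}$ points $\eta$ induce $\pi$ or a coarser partition. By M\"obius inversion, $\chi_\pi$ is a fixed integer polynomial of degree at most $|I|-\operatorname{rank}\Lambda_\pi$.

If \eqref{blocks} is positive, then $P$ vanishes modulo $\ell$ on the whole coset
\[
\xi\cdot\{w:\ w^\nu=1\text{ for all }\nu\in\Lambda_\pi\}.
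\]
If $\Lambda_\pi$ had rank at most one, a binomial would divide $P$ modulo $\ell$. So $V_\pi=0$ unless $\operatorname{rank}\Lambda_\pi\ge2$, which gives the bound on the degree. For $d=2$, rank two forces $\eta=1$.
\end{proof}

\subsection{Independence of the products at different sizes}

Fix linear forms
\begin{equation}\label{forms}
\lambda_j(n)=\alpha_jn+\beta_j\qquad(0\le j\le r),
\end{equation}
with positive integer coefficients, no two of them proportional. Consecutive terms of an arithmetic progression are the main example. The next lemma supplies sizes to which both of the previous lemmas apply. It is proved by a sieve in the appendix.

\begin{lemma}\label{sizes}
There is a constant $B$, depending only on the forms, with the following property. Let $\Phi_0,\dots,\Phi_r$ be disjoint finite sets of primes greater than $B$, and let $\Phi'_0,\dots,\Phi'_r$ be a second such family. Put
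\[
M_j=\beta_j\prod_{f\in\Phi_j}G(f),\qquad M'_j=\beta_j\prod_{f\in\Phi'_j}G(f).
\]
Let $A>0$, and let $a$ be a nonzero polynomial in two variables. Then there is a constant $A'$ such that, for infinitely many completely split primes $\ell$, there are integers $n,n'\in[\ell^A,\ell^{A'}]$ with $a(n,n')\neq0$ and
\[
\lambda_i(n)=M_iN_i,\qquad\lambda_j(n')=M'_jN'_j,\qquad N_iN'_j\text{ free over }M_iM'_j\qquad(0\le i,j\le r).
\]
\end{lemma}

In this situation $N_i$ is also free over $M_i$, and $\gcd(M_iM'_j,\ell-1)$ is bounded. We can now state the main result.

\begin{theorem}\label{main}
Let $T$ be defined by a nondegenerate system with complex coefficients, where $d\ge2$, and let the forms be as in \eqref{forms}.
\begin{enumerate}
\item[(i)] For every nonzero complex polynomial $F$ there are infinitely many $n$ with
\[
F\bigl(n,T(\lambda_0(n)),\dots,T(\lambda_r(n))\bigr)\ne0 .
\]
\item[(ii)] If $d=2$, then for every nonzero complex polynomial $F$ there are pairs $n,n'$, both arbitrarily large, with
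\[
F\bigl(n,n',\,(T(\lambda_i(n),\lambda_j(n')))_{0\le i,j\le r}\bigr)\ne0 .
\]
\item[(iii)] If the system has algebraic coefficients, there is $\varepsilon>0$ with the following property. For infinitely many $n$, the numbers $T(\lambda_0(n)),\dots,T(\lambda_r(n))$ satisfy no nonzero polynomial equation of degree at most $n^\varepsilon$ whose coefficients are integers of absolute value at most $\exp(n^\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A specialization, given in the appendix, reduces (i) and (ii) to the case where the system and $F$ have algebraic coefficients. We include the coefficients of $F$ in $K$.

\emph{Parts (i) and (iii).} Choose primes $f_0>\max(B,d+5)$ and $f_j>(d+2)f_{j-1}$. Apply Lemma \ref{sizes} with $\Phi_j=\Phi_j'=\{f_j\}$ and a large $A$. Then $M_j$ is of order $\ell^{f_j-1}$. We claim that, for large $\ell$,
\begin{equation}\label{gap}
\Bigl|\sum_{j=0}^rc_j\,v\bigl(T(\lambda_j(n))\bigr)\Bigr|>\ell\qquad\text{whenever }c\in\Z^{r+1}\text{ and }0<\max_j|c_j|\le\ell .
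\end{equation}
By Lemma \ref{free} the sum equals $H(n)$, where
\[
H(X)=\sum_jc_j\,h_{M_j}\bigl(\lambda_j(X)/M_j\bigr).
\]
The coefficients of $H$ are rational numbers whose numerators and denominators are bounded by a power of $\ell$ that does not depend on $A$. If $H$ is not constant, \eqref{gap} follows from $n\ge\ell^A$ once $A$ is large enough.

If $H$ is constant, let $J$ be the largest index with $c_J\ne0$, and evaluate $H$ at the point where $\lambda_J(X)=M_J$. Since $h_{M_J}(1)=v(T(M_J))$, this gives
\[
H=c_J\,v\bigl(T(M_J)\bigr)+O\bigl(\ell\,M_{J-1}^{d+1}M_J^{d-2}\bigr),
\]
with no error term when $J=0$. By Lemma \ref{many} the first term is $\gg M_J^{d-1}/\ell$ in absolute value. By the choice of the $f_j$, this is of larger order than both the error term and $\ell$. So \eqref{gap} holds.

Write $F=\sum_e a_e(n)X_0^{e_0}\cdots X_r^{e_r}$. For large $n$ some $a_e(n)$ is nonzero. Each nonzero $a_e(n)$ has valuation $O(1)$, because $n\le\ell^{A'}$. By \eqref{gap}, the nonzero terms of $F$ at $X_j=T(\lambda_j(n))$ have pairwise different valuations, so their sum is not zero. This proves (i). The same argument gives (iii) with $\varepsilon=1/A'$, since the degree and the valuations of the nonzero coefficients are then at most $\ell$.

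\emph{Part (ii).} Choose large primes $f_{ij}$, $0\le i,j\le r$, such that in some ordering each exceeds four times the previous one. Apply Lemma \ref{sizes} with $\Phi_i=\{f_{i0},\dots,f_{ir}\}$ and $\Phi'_j=\{f_{0j},\dots,f_{rj}\}$, taking for $a$ a nonzero coefficient of $F$. Put $v_{ij}=v(T(\lambda_i(n),\lambda_j(n')))$. We claim that
\begin{equation}\label{twosided}
G(f_{ij})/\ell\ \ll\ v_{ij}\ \ll\ G(f_{ij})^3 .
\end{equation}
The lower bound is Lemma \ref{many}.

For the upper bound, let $(x,y)$ be a point that contributes to $v_{ij}$. By Lemma \ref{free} we have $x\in\mu_{M_i}$ and $y\in\mu_{M'_j}$, and $P(x,y)=0$ in $\overline\F_\ell$ for an irreducible $P$ that is not a binomial. So $x$ has bounded degree over $\F_\ell(y)$, and we take all the $f_{ij}$ larger than this bound and than every $\beta_j$. The degree of $y$ over $\F_\ell$ divides $\varphi(\beta_j)\prod_kf_{kj}$, where $\varphi$ is Euler's function. Hence, for $k\ne j$, the prime $f_{ik}$ does not divide the degree of $x$. The component of $x$ in $\mu_{G(f_{ik})}$ therefore lies in $\F_\ell$, and its order divides $f_{ik}$. The same reasoning applies to $y$. Thus $x,y\in\mu_{CG(f_{ij})}$ for an integer $C$ independent of $\ell$. There are $O(G(f_{ij})^2)$ such points, and by the norm estimate each contributes $O(G(f_{ij}))$. This proves \eqref{twosided}.

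As $\ell\to\infty$, the smallest $v_{ij}$ and the ratio of each $v_{ij}$ to the previous one tend to infinity. So the nonzero terms of $F$ again have pairwise different valuations.
\end{proof}

In applications we use two simple facts. If $t_n$ has a recurrence, so does its product with a nonzero rational function of $n$. So does any power $t_n^e$ with $e$ a positive integer, as one sees by multiplying the polynomials $F(n,\omega_0X_0,\dots,\omega_rX_r)$ over all $\omega_j\in\mu_e$. Both facts also hold with two indices.

\begin{remark}\upshape
Periodic or linearly recurrent coefficients give nothing new, as long as the relation is nontrivial for every large $n$. More generally, let $x_{n+1}=\Psi(x_n)$ for a polynomial map $\Psi$ of $\C^h$. Suppose that, for all large $n$, we have $F(x_n,t_n,\dots,t_{n+r})=0$ and $F(x_n,\cdot)$ is not the zero polynomial. Write this relation for $h+1$ consecutive disjoint blocks of $r+1$ terms. For each value of $x_n$ it confines these terms to a set of codimension $h+1$. Since $x_n$ has only $h$ coordinates, the terms lie on a fixed hypersurface, and so $t_n$ has a recurrence.
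\end{remark}

\section{Recurrence relations for periodic graphs and lattices}

A periodic graph with $k$ vertices in each cell and edges of finite range is described by a $k\times k$ matrix $A(w)$ of Laurent polynomials in $w_1,\dots,w_d$. The coefficient of $w^\nu$ holds the weights of the edges between cells that differ by $\nu$. As in \cite{HV}, the weights are complex and need not be symmetric. The eigenvalues of $A(w)$ are the bands, and all of them are \emph{flat} when
\[
P(z,w)=\det(zI-A(w))
\]
does not depend on $w$. We first close the graph cyclically, and then turn to open boundaries and to examples.

\subsection{Periodic graphs with cyclic boundary}

Take $n$ cells in each direction and identify opposite faces. The discrete Fourier transform gives the characteristic polynomial
\begin{equation}\label{torus}
p_n(z)=\prod_{\zeta\in\mu_n^d}P(z,\zeta).
\end{equation}
For $d=1$ this is a cyclic resultant, and it always satisfies a linear recurrence.

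\begin{theorem}\label{cyclic}
Let $d\ge2$. The polynomials \eqref{torus} have a recurrence if and only if all bands are flat.
\end{theorem}

\begin{proof}
If all bands are flat then $p_n=P(z)^{n^d}$. The $(d+1)$-th difference of $n^d$ vanishes, which gives a recurrence with two terms.

Suppose that $P$ depends on $w$ and that \eqref{rec} holds. Choose $z_0\in\C$ transcendental over the field generated by the weights and the coefficients of $F$. Since $P$ is monic in $z$, the polynomial $P(z_0,w)$ has no torsion zeros. If it has an irreducible factor that is not a binomial, then Theorem \ref{main}(i), with $\lambda_j(n)=n+j+1$, gives a contradiction.

Otherwise, because $z_0$ is transcendental, we have
\[
P=c\,w^{\nu_0}\prod_{i=1}^h(w^{\nu_i}-c_i),
\]
where $\nu_1,\dots,\nu_h$ are primitive and $c,c_1,\dots,c_h$ are nonzero algebraic functions of $z$. We regard them as meromorphic functions on one compact Riemann surface. Since $P$ is monic in $z$ and depends on $w$, we have $h\ge1$ and no $c_i$ is constant. Moreover
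\[
p_n=\pm\,c^{\,n^d}\prod_i(c_i^n-1)^{n^{d-1}} .
\]
For a fixed large $n$, the nonzero terms of \eqref{rec} have all their zeros and poles in a set $S$ of $O(n)$ points. Take a minimal vanishing subsum of these terms. By the theorem of Brownawell and Masser \cite{BM}, the ratio of two terms of such a sum has degree $O(|S|)$, with a constant depending only on the genus and the number of terms. So this degree is $O(n)$.

Take two terms of the subsum, and an index $j$ for which they contain $p_{n+j}$ to different powers. There are at least $n$ points at which $c_1^{n+j}=1$. We show that only $O(1)$ of them also satisfy $c_i^{n+j'}=1$ for some $i$ and some $j'\ne j$ in $\{0,\dots,r\}$. An irreducible curve in $(\C^*)^2$ with infinitely many torsion points is a torsion coset \cite{Lang}. So either $c_1$ and $c_i$ are both roots of unity at only finitely many points, or $c_1^ac_i^b=1$ with nonzero integers $a,b$. In the second case the points in question satisfy $c_1^{a(j-j')}=1$, and again lie in a fixed finite set.

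Remove also the $O(1)$ zeros and poles of $c$, of the $c_i$ and of the coefficients of the two terms. At each of the remaining points the ratio of the two terms has a zero or a pole of order at least $n^{d-1}$. Its degree is therefore $\gg n^d$, a contradiction.
\end{proof}

\subsection{Kronecker sums and products of chains with open ends}

Consider a tridiagonal matrix with $k$-periodic entries. Let $a_j$ be its diagonal entries, and let $u_j\ne0$ be the product of its entries $(j,j+1)$ and $(j+1,j)$. Let $D_N(x)$ be the characteristic polynomial of the leading block of dimension $N$, and put
\[
U(x)=\prod_{j=1}^k\begin{bmatrix}x-a_j&-u_j\\1&0\end{bmatrix},\qquad Q=\operatorname{tr}U,\qquad g^2=\det U=u_1\cdots u_k .
\]
This is the transfer matrix used in \cite{HV} to derive \eqref{three}, with $\gamma=-g^2$. The upper right entry of $U^n$ is $-u_kD_{nk-1}$. The Cayley--Hamilton theorem then gives the classical Chebyshev formula
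\begin{equation}\label{cheb}
D_{nk-1}(x)=D_{k-1}(x)\prod_{j=1}^{n-1}\Bigl(Q(x)-2g\cos\frac{\pi j}{n}\Bigr).
\end{equation}

\begin{theorem}\label{kron}
Take $d\ge2$ periodic chains with complex entries, nonzero off-diagonal entries and periods $k_1,\dots,k_d$. Let $p_n(z)$ be the characteristic polynomial of the Kronecker sum, or of the Kronecker product, of their leading blocks of dimensions $nk_i-1$. Then $p_n$ has no recurrence, and neither does any subsequence $p_{\alpha n+\beta}$ with integers $\alpha\ge1$, $\beta\ge0$. If $d=2$, the array obtained from the dimensions $mk_1-1$ and $nk_2-1$ has no two-index recurrence.
\end{theorem}

\begin{proof}
Let $\circ$ denote addition or multiplication, according to the case. The eigenvalues of the lattice are the numbers $x_1\circ\dots\circ x_d$, where $x_i$ is an eigenvalue of the $i$-th chain. Suppose that there is a recurrence, and choose $z_0$ transcendental over the field generated by its coefficients and the entries. For $I\subset\{1,\dots,d\}$ put
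\[
P_I(w)=\prod\,(z_0-x_1\circ\dots\circ x_d),\qquad E_I=P_I\prod_{i\in I}(w_i^2-1).
\]
In the first product, $x_i$ runs over the roots of $Q_i(x)=g_i(w_i+w_i^{-1})$ if $i\in I$, and over the roots of the polynomial $D_{k_i-1}$ of the $i$-th chain if $i\notin I$. By symmetry in the roots, $P_I$ is a Laurent polynomial, and it has no torsion zeros. By \eqref{cheb},
\[
p_n(z_0)^{2^d}=T(2n)
\]
for the system in which $(I,P_I,E_I)$ occurs $2^{d-|I|}$ times. For $d=2$ we have likewise $p_{m,n}(z_0)^4=T(2m,2n)$. By Theorem \ref{main}, it remains to show that $P_{\{1,\dots,d\}}$ has an irreducible factor that is not a binomial.

Suppose that it has none. On a small piece of the hypersurface $x_1\circ\dots\circ x_d=z_0$, choose holomorphic solutions $w_i(x_i)$ of $Q_i(x_i)=g_i(w_i+w_i^{-1})$ with $w_i'\neq0$. The polynomial $P_{\{1,\dots,d\}}$ vanishes at $w(x)$, so some monomial $w^\nu$ with $\nu\ne0$ is constant on this piece. Differentiate along the hypersurface. For sums, the quantities $\nu_iw_i'/w_i$ are all equal. For products, the quantities $\nu_ix_iw_i'/w_i$ are all equal. In both cases no $\nu_i$ vanishes, and
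\begin{equation}\label{rho}
\nu_1^2\rho_1(x_1)=\nu_2^2\rho_2(x_2),\qquad\text{where}\quad
\rho_i(x)=\frac{Q_i'(x)^2}{Q_i(x)^2-4g_i^2}\quad\text{or}\quad\frac{x^2Q_i'(x)^2}{Q_i(x)^2-4g_i^2}
\end{equation}
respectively.

The polynomial $Q_i^2-4g_i^2$ has degree $2k_i$. It has at least $k_i+1$ distinct zeros, because $\deg Q_i'=k_i-1$. At least two of these zeros are simple, so $\rho_i$ has a finite nonzero pole. If $d\ge3$, then $x_1$ and $x_2$ vary independently, and \eqref{rho} makes $\rho_1$ constant, which is false. If $d=2$, then \eqref{rho} is an identity of rational functions with $x_2=z_0-x_1$ or $x_2=z_0/x_1$. At a nonzero pole of $\rho_1$, the value of $x_2$ is transcendental over the entries, so it is not a pole of $\rho_2$. This is again a contradiction.
\end{proof}

The next statement covers lattices with complete cells and with further couplings that need not be of Kronecker form.

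\begin{Corollary}\label{general}
Let $d\ge2$. Let $V$ be a finite-dimensional complex vector space of finite-range matrices on $\Z^d$, periodic under $k\Z^d$, that contains the nearest-neighbour adjacency matrix. Outside a countable union of proper algebraic subsets of $V$, the characteristic polynomials of the restrictions to $\{1,\dots,nk\}^d$ have no recurrence.
\end{Corollary}

\begin{proof}
Fix $r$, a bound on the degree of $F$, and $n_0$. The pairs consisting of a matrix and of an $F$, taken up to scalars, for which \eqref{rec} holds for all $n\ge n_0$ form a closed algebraic subset of the product of $V$ with a projective space. Its projection to $V$ is therefore a closed algebraic set. By Theorem \ref{kron}, applied to chains of period one and the subsequence $p_{kn+1}$, this set omits the adjacency matrix.
\end{proof}

\begin{remark}\label{diag}\upshape
The criterion of Theorem \ref{cyclic} does not carry over unchanged to open boundaries. Join each $x\in\Z^2$ only to $x\pm(1,1)$. The band is not flat. The $n\times n$ box is a disjoint union of paths, and $p_{n+1}/p_n=D_nD_{n+1}$, where $D_n$ belongs to the path with $n$ vertices. The right side satisfies a linear recurrence, so $p_n$ has a recurrence.
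\end{remark}

\subsection{Examples: domino tilings and spanning trees}

Theorem \ref{main} does not need a variable $z$, so it applies to single determinants. A convenient test is that \emph{a Laurent polynomial in $d\ge2$ variables with an isolated zero on the torus $|w_1|=\dots=|w_d|=1$ has an irreducible factor that is not a binomial}. Indeed, a binomial that vanishes at one point of this torus vanishes on a coset of dimension $d-1$ through that point.

\begin{Corollary}\label{counts}
None of the following sequences has a recurrence.
\begin{enumerate}
\item The number of domino tilings of the $2n\times2n$ board.
\item The number of spanning trees of the grid $\{1,\dots,n\}^d$, for $d\ge2$.
\item The number of spanning trees of $\Gamma/n\Z^d$, where $d\ge2$ and $\Gamma$ is any connected undirected graph on which $\Z^d$ acts freely with finite quotient.
\end{enumerate}
The numbers of domino tilings of $2m\times2n$ boards, and of spanning trees of $m\times n$ grids, have no two-index recurrence.
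\end{Corollary}

\begin{proof}
By Kasteleyn's formula \cite{Kas}, the fourth power of the number of tilings of the $2m\times2n$ board is $T(2m+1,2n+1)$ for
\[
P=4+w_1+w_1^{-1}+w_2+w_2^{-1},\qquad E=(w_1-1)(w_2-1)P .
\]
The only zero of $P$ on the unit torus is $(-1,-1)$.

The Laplacian eigenvalues of the grid with sides $n_1,\dots,n_d$ are $\sum_i(2-2\cos(\pi j_i/n_i))$, with $0\le j_i<n_i$. Let $\tau$ be its number of spanning trees. The matrix-tree theorem gives
\[
(n_1\cdots n_d\,\tau)^{2^d}=T(2n_1,\dots,2n_d),
\]
where each nonempty $I$ occurs $2^{d-|I|}$ times, with $P_I=\sum_{i\in I}(2-w_i-w_i^{-1})$ and $E_I=P_I\prod_{i\in I}(w_i^2-1)$. For $I=\{1,\dots,d\}$ the only zero of $P_I$ on the unit torus is $(1,\dots,1)$.

For $\Gamma$, let $P=E$ be the determinant of the symbol of its Laplacian. Since $\Gamma$ is connected, the only zero of $P$ on the unit torus is again $(1,\dots,1)$. By the matrix-tree theorem, the number of spanning trees of $\Gamma/n\Z^d$ is $\tau_n=\tau_1T(n)/n^d$.

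All three systems are nondegenerate, so Theorem \ref{main} applies.
\end{proof}

By part (iii) of Theorem \ref{main}, the conclusion for square boards persists even if the relation is chosen afresh for each $n$, provided that its order is fixed, its degree is $n^{o(1)}$, and its coefficients are integers of size $\exp(n^{o(1)})$.

\section{Summary}

We studied whether the three-term recurrence of a chain has a counterpart, linear or nonlinear, in two or more dimensions. Under cyclic boundary conditions the answer is complete: there is one exactly when all bands are flat. Under open boundary conditions there is none for Kronecker sums and products of chains with nonzero couplings and $nk_i-1$ sites, and none for very general periodic weights on a cubic lattice. Apart from the case of binomial factors, the obstruction is arithmetic and already appears in single values, which is why it also applies to domino tilings and spanning trees. We have not classified all periodic graphs with open boundary and arbitrary fixed weights. Remark \ref{diag} shows that such a classification must have further exceptions.

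\section*{Appendix}

\subsection*{Proof of Lemma \ref{sizes}}

We use the fundamental lemma of the sieve \cite[Chapter 2]{HR} in the following form. There is $\sigma_0=\sigma_0(r)\ge1$ with this property. Remove at most $r+1$ residue classes modulo each prime $t$ with $r+1<t<Z$. Then $\gg_r H/(\log Z)^{r+1}$ of any $H\ge Z^{\sigma_0}$ consecutive integers remain.

\emph{Parameters.} Put
\[
B=(r+1)!\,\prod_j\alpha_j\beta_j^2\,\prod_{i<j}|\alpha_i\beta_j-\alpha_j\beta_i|,\qquad
\sigma=\sigma_0+r+2,\qquad\delta=\frac1{2s(2\sigma+3)} .
\]
Let $L$ be large; the prime $\ell$ will lie in $[L,2L]$. Write $G_j=\prod_{f\in\Phi_j}G(f)$ and $W=B\prod_jG_j^2$, and define $W'$ in the same way from the second family. Let $Z\ge L^2$ be a fixed power of $L$, so large that $Z\ge(2L)^A$ and $W,W'\le Z^{\delta/2}$ for every $\ell\in[L,2L]$. Put $Y=Z^\sigma$.

\emph{Choice of $\ell$.} Call a prime $p\in[Z,Y]$ \emph{bad} for $\ell$ if the order of $\ell$ modulo $p$ is less than $p^{1-\delta}$. Fix $p$, and let $h$ be the least integer with $L^h\ge p$. Then $2\le h\ll1$ and $p\ge L^{h/2}$. Suppose that $R$ primes of $[L,2L]$ lie in a subgroup of $\F_p^*$ of order less than $p^{1-\delta}$. Their $h$-fold products are at least $R^h/h!$ distinct integers, which are at most $(2L)^h$ and lie in the same subgroup. Hence
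\[
R^h/h!\le2p^{-\delta}(2L)^h,\qquad\text{so}\qquad R\ll L^{1-\delta/2}.
\]
The group $\F_p^*$ has $L^{o(1)}$ subgroups, and $\sum_{Z\le p\le Y}1/p\ll1$. By Chebotarev's theorem, $\gg L/\log L$ primes of $[L,2L]$ split completely in $K$. By averaging over them, we find such a prime $\ell$ whose set $\mathcal B$ of bad primes satisfies
\begin{equation}\label{bad}
\sum_{p\in\mathcal B}\frac1p\ll L^{-\delta/4}.
\end{equation}

\emph{A progression.} The numbers $B,G_0,\dots,G_r$ are pairwise coprime. So the congruences
\[
n\equiv0\pmod B,\qquad\lambda_j(n)\equiv G_j\pmod{G_j^2}\quad(0\le j\le r)
\]
define a progression $n=n_0+Wy$ with $0\le n_0<W$. On it, $N_j=\lambda_j(n)/M_j$ is a linear function of $y$ with integer coefficients, and its values are prime to $W$. Indeed, $\lambda_j(n)/\beta_j\equiv1$ modulo each prime divisor of $B$, and $\lambda_j(n)/G_j\equiv1$ modulo $G_j$. A prime divisor of $G_i$, with $i\ne j$, cannot divide $\lambda_j(n)$, since it would then divide $\alpha_i\beta_j-\alpha_j\beta_i$. Modulo an integer prime to $W$, each $N_j$ vanishes on exactly one class of $y$. We take $Y\le y\le2Y$, so that $N_j\ll WY$.

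\emph{The sieve.} Choose distinct primes $p_0,\dots,p_r\in[Z,2Z]$. The $y$ for which $p_j\mid N_j$ for all $j$ form a progression with $\gg Y/Z^{r+1}=Z^{\sigma_0+1}$ terms. By the fundamental lemma, a proportion $\gg(\log Z)^{-r-1}$ of them make every $N_j$ free of prime divisors below $Z$. Each such $N_j$ has at most $\sigma+1$ prime divisors, so each $y$ arises from a bounded number of choices of $p_0,\dots,p_r$. Summing over these choices, we obtain
\begin{equation}\label{sifted}
\gg Y/(\log L)^{2r+2}
\end{equation}
values of $y$. For them, all prime divisors of each $N_j$ lie in $[Z,Y]$, since $N_j/p_j\ll WY/Z$.

\emph{Removal of exceptional values.} By \eqref{bad}, only $O(YL^{-\delta/4})$ values of $y$ make some $N_j$ divisible by a prime of $\mathcal B$. Call two primes $p,p'\ge Z$ \emph{linked} if $\gcd(p-1,p'-1)>Z^\delta$; in particular each prime is linked to itself. The number of $y$ with $pp'\mid N_j$ is $O(WY/pp')$. Over linked pairs in $[Z,Y]$ we have
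\[
\sum\frac1{pp'}\ \le\ \sum_{b>Z^\delta}\Bigl(\sum_{1\le i\le Y}\frac1{ib}\Bigr)^2\ \ll\ Z^{-\delta}(\log Y)^2 .
\]
So only $O(YZ^{-\delta/3})$ values of $y$ make some $N_j$ divisible by a product of two linked primes. Both exceptional sets are of smaller order than \eqref{sifted}. Among the remaining $y$ we choose one for which $a(n,\cdot)$ is not the zero polynomial.

\emph{The second size.} Add to $\mathcal B$ all primes of $[Z,Y]$ that are linked to a prime divisor $p'$ of $N_0\cdots N_r$. There are boundedly many $p'$, and $p'-1$ has $L^{o(1)}$ divisors. So the reciprocal sum increases by $O(Z^{-\delta/2})$, and \eqref{bad} still holds. We repeat the last three steps with the second family, and obtain $n'$ with $a(n,n')\ne0$. Both $n$ and $n'$ lie between $Y\ge\ell^A$ and a fixed power of $\ell$.

\emph{Freeness.} Put $M=M_iM'_j\le Z^\delta$ and $N=N_iN'_j$. Then $N$ is squarefree, with at most $2\sigma+2$ prime divisors. They are all at least $Z$, none is bad, and no two are linked. Let $p$ be one of them, and let $\mathbb K=\F_\ell(\mu_{MN/p})$. The degree of $\mathbb K$ over $\F_\ell$ divides $\varphi(M)\prod_{p'\mid N/p}(p'-1)$, so its greatest common divisor with $p-1$ is at most $Z^{\delta(2\sigma+2)}$. Therefore
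\begin{equation}\label{degree}
[\mathbb K(\mu_p):\mathbb K]\ \ge\ p^{1-\delta(2\sigma+3)}=p^{1-1/(2s)}\ >\ 4p^{1-1/s}.
\end{equation}

Take at most $s$ distinct $p$-th roots of unity. By Dirichlet's theorem on simultaneous approximation, their exponents can be multiplied by a common unit modulo $p$ so that all of them have residues of absolute value at most $2p^{1-1/s}$. The roots are thus powers $\eta^{e}$ of one primitive $p$-th root $\eta$, with distinct exponents $|e|\le2p^{1-1/s}$. By \eqref{degree} they are linearly independent over $\mathbb K$.

Finally, take a linear relation over $\F_\ell(\mu_M)$ among at most $s$ distinct elements of $\mu_N$, and group its terms by their components in $\mu_p$. Each group must vanish separately, which gives relations among distinct elements of $\mu_{N/p}$. Repeating this for the other prime divisors of $N$ shows that all the coefficients are zero. So $N$ is free over $M$. \qed

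\subsection*{Reduction of Theorem \ref{main} to algebraic coefficients}

Let $R\subset\C$ be the $\Q$-algebra generated by the coefficients of $F$, of the system, of the factor $P_0$ and its cofactor, and of the quotients $E/P$. By the Bertini--Noether theorem, $P_0$ stays absolutely irreducible under every specialization that does not annihilate a certain nonzero element of $R$. Let $c_1,\dots,c_h$ consist of this element and all the coefficients just named. Let $\Q^{\rm ab}$ be the field generated by all roots of unity.

We construct a homomorphism $\psi:\overline\Q[R]\to\overline\Q$, equal to the identity on $\overline\Q$, that annihilates no nonzero element $x=\sum y_ic_i$ with $y_i\in\Q^{\rm ab}$. Such a map sends $F$ to a nonzero polynomial and the system to a nondegenerate system. It also preserves the set of torsion zeros of each $E$. Hence it sends the numbers \eqref{T} to those of the new system, and a counterexample to (i) or (ii) to a counterexample with algebraic coefficients.

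By Noether normalization, $R$ is integral over a polynomial ring $\Q[\theta_1,\dots,\theta_e]$. Form the product of $X-\sum y_i\tilde c_i$ over all choices of conjugates $\tilde c_i$ of the $c_i$ over $\Q(\theta)$. It is a monic polynomial in $X$ with coefficients in $\Q[\theta,y]$; let $D$ bound its degree in $\theta$. Substitute the $y_i$ of a nonzero $x$, and divide by the largest possible power of $X$. We get an equation for $x$ whose constant term is a nonzero element of $\Q^{\rm ab}[\theta]$ of degree at most $D$, and $x$ divides this constant term in $\overline\Q[R]$.

Choose an algebraic number $\omega$ of degree greater than $(D+1)^e$ over $\Q^{\rm ab}$, for example $2^{1/p}$ with $p$ a large prime. Put $\psi(\theta_i)=\omega^{(D+1)^{i-1}}$, and extend $\psi$ from $\overline\Q[\theta]$ to its integral extension $\overline\Q[R]$. No nonzero element of $\Q^{\rm ab}[\theta]$ of degree at most $D$ is sent to zero. Hence $\psi(x)\ne0$, as required. \qed

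\end{document}
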